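# Tight Performance Bounds for Two-Timescale Congestion Control and Scheduling in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how much utility the two-timescale algorithm of Zheng, Chen, Xia, and Fang can guarantee. The algorithm was reported to inherit the approximation ratio $\rho$ of its global scheduler. We show that this fails on multihop routes, even when the link prices are exact and unique at every step. We then find the correct ratios. We assume an instantaneous fast timescale, bounded prices, vanishing nonsummable step sizes, and a scheduler call at every slow step. If the source rates converge and the routes have at most $h$ hops, the worst-case ratio is exactly $\rho h$. If convergence is not assumed, the worst-case ratio is $\Theta(\rho n)$ on $n$ links, and two-hop routes already attain this order. These lower bounds use general rate vectors. Under node exclusive interference, a tree network loses a factor approaching $h/2$ with exact or greedy matching.

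**Index Terms**—Cross-layer design, column generation, two-timescale algorithm, approximation ratio, lower bound.

## 1 Introduction

Joint congestion control and scheduling asks for source rates, and for time shares of the transmission schedules, that maximize the aggregate utility of a wireless network. Zheng, Chen, Xia, and Fang [1] separate the two decisions in time. On the fast timescale, rate control reaches equilibrium and produces link prices. On the slow timescale, time is shifted toward the schedule of largest cost under those prices. A global scheduler with approximation ratio $\rho$ supplies new schedules. The main claims of [1] are that the time shares converge to an optimum over the collected schedules, and that the resulting utility is within a factor $\rho$ of the true optimum.

It is natural to ask whether $\rho$ is the right factor. We show that the method has a second source of loss. A multihop flow puts its price on its current bottleneck, so the slow timescale may never see the value of serving several hops together. Let $h$ be the largest hop count and $n$ the number of links. Under the assumptions stated in the abstract, our results are as follows.

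- If the source rates converge, their limit has ratio at most $\rho h$, and this is tight. Both statements hold for a class of time-share rules that includes the rule of [1] and the Frank–Wolfe rule.
- Every run has ratio at most $2\rho n$, measured by the upper limit of its utility. For the rule of [1], we construct a network with routes of at most two hops, and a starting point, for which the ratio is $\Omega(\rho n)$ *at every step*. Hence, no guarantee in terms of $\rho$ and $h$ alone is possible once $h\ge2$. For $h=1$, with the least equilibrium prices, the ratio $\rho$ is correct.
- The loss occurs in the setting simulated in [1]: node exclusive interference, a TDMA initial collection, and exact or greedy matching. There, a tree network loses a factor approaching $h/2$ in rate, for every time-share rule.

The examples do not depend on how an ambiguous dual solution is selected. For suitable generic initial shares and small generic step sizes, the equilibrium prices are unique at every step.

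We next review the closest work. The slow update of [1] derives from Gallager's routing algorithm [2], by way of [3] and [4]. Paganini and Mallada [5] show that gradient adaptation of routes can oscillate when coupled with dynamic dual congestion control. In our setting, the prices are always at equilibrium. Lin and Shroff [6] analyze imperfect scheduling in a single-timescale dual algorithm, and we borrow their idea of comparing with a scaled-down optimum.

It is known that a nonlinear use of subgradients can fail. Nesterov [7] gives an example for the Frank–Wolfe method, and Karimireddy et al. [8] give examples for sign descent. Our single-flow example in Section 4.1 uses the mechanism of Nesterov's. Modified methods that handle nonsmooth objectives appear in [9] and [10]. These works exhibit a failure or change the algorithm. We are not aware of earlier approximation guarantees for the unmodified iterations in this problem, or of matching lower bounds.

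Section 2 describes the model and the algorithm. Section 3 states the performance bounds. Sections 4 and 5 give the examples, and Section 6 concludes. Appendix A proves uniqueness of the prices, and Appendix B contains the longer proofs.

## 2 Problem Description

### 2.1 Network Model

We use the model of [1]. There is a set $E$ of $n$ links and a finite set of schedules $c^{(i)}\in\mathbb R_+^E$, $i=1,\dots,Q$. Source $s$ has a fixed route $p_s\subseteq E$ with $1\le|p_s|\le h$. Its utility $U_s$ is nonnegative, increasing, strictly concave, and twice continuously differentiable on $[0,\infty)$. Write $F(x)=\sum_sU_s(x_s)$.

A probability vector $\alpha$ of time shares gives the capacities $c=\sum_i\alpha_ic^{(i)}$. The problem is to maximize $F(x)$ over $\alpha$ and $x\ge0$, subject to $\sum_{s:e\in p_s}x_s\le c_e$ for all $e$. Let $x^*$ be the optimal rate vector and $F^*=F(x^*)$. Concavity and $F(0)\ge0$ give
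$$F(x^*/\kappa)\ge F^*/\kappa\qquad(\kappa\ge1).\tag{1}$$

For fixed $\alpha$, let $x$ be the optimal rate vector. An *equilibrium price* is an optimal dual vector $\lambda\ge0$ of this rate control problem. With $\pi_s=\sum_{e\in p_s}\lambda_e$, the optimality conditions are:

- $\pi_s\ge U_s'(x_s)$, with equality if $x_s>0$;
- $\lambda_e>0$ only if link $e$ is saturated.

Let $\gamma(\lambda)=\max_i\lambda\cdot c^{(i)}$. The conditions imply
$$\pi\cdot x=\lambda\cdot c,\qquad \pi\cdot x^*\le\gamma(\lambda),\qquad F(x')\le F(x)+\pi\cdot(x'-x)\quad\text{for all }x'\ge0.\tag{2}$$

In two cases, we single out a *canonical* equilibrium price. Links on no route get price zero.

- If $h=1$, let $\lambda_e=\max_{s:e\in p_s}U_s'(x_s)$. This is the least equilibrium price.
- If the routes are link-disjoint, then $x_s=\min_{e\in p_s}c_e$. Put the price $U_s'(x_s)$ on the first link of $p_s$ that attains the minimum, and zero on the other links of $p_s$. We call that link *priced*.

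In the second case, the equilibrium price is unique whenever all capacities are positive and each route has a unique bottleneck.

### 2.2 The Two-Timescale Algorithm

The algorithm keeps a collection of schedules, which we call the *pool*. As in the analysis of [1], the fast timescale is instantaneous. At step $k$, it returns the rates $x(k)$ and an equilibrium price $\lambda(k)$ for the shares $\alpha(k)$, whose capacities are $c(k)$. Let
$$g(k)=\max_{i\text{ in the pool}}\lambda(k)\cdot c^{(i)},\qquad r_i(k)=g(k)-\lambda(k)\cdot c^{(i)}.$$
We call $\lambda(k)\cdot c^{(i)}$ the *cost* of schedule $i$, and $r_i(k)$ its *regret*. One schedule of zero regret is chosen as the *receiver*.

**Gallager's rule** [1, (19), (20)]. Every other schedule $i$ in the pool transfers the share
$$\Delta_i(k)=\min\{\xi(k)r_i(k),\ \alpha_i(k)\}\tag{3}$$
to the receiver, where $\xi(k)>0$ is the step size.

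After some of the steps, the global scheduler is called with $\lambda(k)$. It returns a schedule of cost at least $\gamma(\lambda(k))/\rho$. If this schedule is new, it joins the pool with share zero.

Several of our results use only three properties of a run:

- G1: $\alpha_i$ increases at step $k$ only if $r_i(k)=0$.
- G2: $\alpha(k+1)-\alpha(k)\to0$.
- G3: If $\liminf_k r_i(k)>0$, then $\alpha_i(k)\to0$.

Suppose that the prices are bounded, $\xi(k)\to0$, and $\sum_k\xi(k)=\infty$. Then Gallager's rule satisfies G1–G3. So does the Frank–Wolfe rule, in which $\Delta_i(k)=\xi(k)\alpha_i(k)$ and $\xi(k)\le1$.

A run is *$\rho$-covered* if $\gamma(\lambda(k))\le\rho g(k)$ for all large $k$. The pool can grow only finitely often. Hence, a run is $\rho$-covered if the scheduler is called after every step. The same holds almost surely if each call is made independently with a fixed positive probability.

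## 3 Performance Bounds under Imperfect Scheduling

### 3.1 Ordering the Schedules by Last Use

The utility need not increase along a run, so it cannot serve as a Lyapunov function. Instead, we look backward from a late step. Each schedule in use was nearly the most costly one at some earlier step, and its share has not grown since.

**Lemma 1.** *Assume G1–G3, and fix $\eta>0$ and $k_0$. After renumbering the schedules, there are steps $k_0\le k_1\le\dots\le k_L$ and weights $\beta_i\ge0$, with $1-\eta\le\sum_{i\le L}\beta_i\le1$, such that for all $i\le L$ and $e\in E$,*
$$r_i(k_i)\le\eta,\qquad b^i_e:=\sum_{j\le i}\beta_jc_e^{(j)}\le c_e(k_i)+\eta.\tag{4}$$

**Proof.** Increase $k_0$ so that, from then on, the pool is fixed and no capacity changes by more than $\eta$ in one step. Let $I$ be the set of schedules whose regret is at most $\eta$ infinitely often. Choose $k'$ so large that every $i\in I$ has such a step in $[k_0,k')$, and so large that the shares outside $I$ total at most $\eta$ at step $k'$. The latter is possible by G3.

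For $i\in I$, let $k_i$ be the last step before $k'$ with $r_i\le\eta$, and let $\beta_i=\alpha_i(k')$. Number $I$ in increasing order of $k_i$. By G1, $\alpha_j(k)\ge\beta_j$ for $k_j<k\le k'$. Therefore, $c(k_i+1)\ge b^i$, which gives (4). □

### 3.2 The Bounds

**Theorem 2: Runs with convergent rates.** *Consider a $\rho$-covered run with bounded prices that satisfies G1–G3. If $x(k)\to\bar x$, then*
$$F(\bar x)\ \ge\ F\Big(\frac{x^*}{\rho h}\Big)\ \ge\ \frac{F^*}{\rho h}.$$

**Proof.** See Appendix B. □

Neither the prices nor the time shares are required to converge in Theorem 2. If the rates do not converge either, a weaker bound remains.

**Theorem 3: Arbitrary runs.** *Every $\rho$-covered run with bounded prices that satisfies G1–G3 has*
$$\limsup_k F(x(k))\ \ge\ F\Big(\frac{x^*}{2\rho n}\Big)\ \ge\ \frac{F^*}{2\rho n}.$$

**Proof.** See Appendix B. □

For single-hop traffic, the utility is a smooth function of the shares. The standard ascent argument then recovers the ratio claimed in [1].

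**Theorem 4: Single-hop routes.** *Let $h=1$. Consider a $\rho$-covered run of Gallager's rule with canonical prices, $\xi(k)\to0$, and $\sum_k\xi(k)=\infty$. Then $F(x(k))$ converges, and its limit is at least $F(x^*/\rho)$.*

**Proof.** See Appendix B. □

**Remark 1.** Some condition on the timing of the scheduler calls is necessary. Take one two-hop flow with canonical prices, the pool $\{(L,0),(0,1)\}$, and one more schedule $(L/2,L/2)$. By G3, the first link is priced infinitely often. If an exact scheduler is called only at those steps, it always returns $(L,0)$. The rate then never exceeds $1$, although $L/2$ is feasible.

## 4 Examples with a Long Route

All our examples have link-disjoint routes, and we analyze them with canonical prices. Appendix A gives conditions under which there is no other equilibrium price at any step. We will use the utility
$$U_\varepsilon(x)=\varepsilon^{-1}\ln(1+\varepsilon x),$$
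which is $\ln(1+x)$ in other units. It satisfies $x-\varepsilon x^2/2\le U_\varepsilon(x)\le x$ and $1-\varepsilon x\le U_\varepsilon'(x)\le1$.

### 4.1 Tightness of the Ratio $\rho h$

Take one flow over $h$ links, and fix $0<\eta<1$. Schedule $T_e$ gives rate $1$ to link $e$ and zero to the others. Schedule $J$ gives rate $1-\eta$ to every link. The pool consists of $T_1,\dots,T_h$ and $J$. The only other schedule is $\rho J$. Its cost is at most $\rho g(k)$, so a scheduler that returns the most costly member of the pool has ratio $\rho$. With this scheduler, every run is $\rho$-covered.

**Theorem 5: Tightness for convergent runs.** *In this network, for every utility and all initial shares, every run with canonical prices that satisfies G1–G3 has $x(k)\to1/h$. The optimal rate is at least $\rho(1-\eta)$.*

**Proof.** At each step, one link $e$ is priced, at some $\pi\ge U'(1)>0$. The costs of $T_e$, of $J$, and of the other members of the pool are $\pi$, $(1-\eta)\pi$, and $0$. By G3, the share of $J$ tends to zero.

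The priced link has the smallest share $\alpha(T_e)$, which is at most $1/h$. Thus, while $\alpha(T_e)>1/h$, the regret of $T_e$ is at least $U'(1)$. By G3, this cannot last forever, and by G1 the share does not grow in the meantime. Together with G2, this gives $\limsup_k\alpha(T_e)\le1/h$ for every $e$. The sum of these $h$ shares tends to $1$, so each tends to $1/h$. □

With the utility $U_\varepsilon$, the ratio $F^*/F(\bar x)$ tends to $\rho h$ as $\varepsilon,\eta\to0$.

**Remark 2.** Let $\rho=1$ and $1-\eta>1/h$. The optimal schedule $J$ is then in the pool, and the run may start arbitrarily close to the optimum. It still converges to TDMA. This contradicts the convergence claims in [1, Theorems 2 and 6, Corollaries 3 and 9].

The proof in [1] passes to a continuous-time model that is assumed to move uphill for all equilibrium prices at once [1, (25)]. The discrete rule moves uphill only for the price it was given [1, (22)]. This difference matters near a tie among bottlenecks, even if the run never meets the tie. The inequalities in [1, Theorem 7] remain valid for an exact primal-dual solution of the restricted master problem at which the scheduler finds no better column.

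### 4.2 The Node Exclusive Model

In this model, the schedules are the matchings of the network, and every active link has rate $C$. Consider a line of $h\ge2$ links, and attach one pendant link to each of its $h+1$ nodes. A long flow with utility $U$ crosses the line. Each pendant link carries a one-hop flow with utility $\omega U$, where
$$0<(h+1)\,\omega U'(0)<U'(C).\tag{5}$$

**Theorem 6: Loss on a tree network.** *Start with the pool of all single-link schedules, use canonical prices, and let the scheduler be exact or greedy maximum weighted matching. For every time-share rule and every timing of the calls, the long flow has rate at most $C/h$ at every step. The rate $C/2$ is feasible for it.*

**Proof.** At each step, exactly one line link $e$ is priced, and its price is at least $U'(C)$. Every pendant link has a positive price. By (5), these prices total less than that of $e$.

Hence, the unique maximum weighted matching is $N_e$, which consists of $e$ and all pendant links not touching $e$. The greedy algorithm also returns $N_e$. It follows that no schedule in the pool ever contains two line links. The $h$ line capacities thus sum to at most $C$. On the other hand, alternating the odd and even line links supports the rate $C/2$. □

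With $U=U_\varepsilon$ and $\varepsilon,\omega\to0$, the resulting lower bound on the utility ratio tends to $h/2$. With the utility $\ln(x+\mathrm e)$ of [1], $C=h$, and $\omega\to0$, it tends to $\ln(h/2+\mathrm e)/\ln(1+\mathrm e)$. Both are unbounded in $h$, whereas the scheduler has ratio $1$ or $2$.

## 5 An Example with Two-Hop Routes

Theorem 2 limits the loss to $2\rho$ for convergent runs on two-hop routes. We now show that a run can instead circulate forever, with a loss that is linear in the number of links.

The idea is to serve many two-hop flows in turn. The first hop of each flow is served by one schedule. The second hop is served by a large family of nearly identical schedules. Gallager's rule removes an amount from each schedule that does not depend on the size of its share. Thus, once a flow's turn is over, the large family is emptied quickly. The single schedule lingers and wastes its time on a hop whose continuation has no capacity. We arrange for almost all the time to be wasted in this way.

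### 5.1 The Network

Fix an integer $N\ge6000$, and set
$$\theta=\frac1N,\qquad K=300N,\qquad m=400K,\qquad \delta=\frac{\theta}{100K}.$$
Every source has the utility $U_\varepsilon$, where $\varepsilon$ is sufficiently small in terms of $N$ and $\rho$.

There are $K$ *groups* of schedules, indexed modulo $K$. Group $j$ consists of a schedule $A_j$ and the schedules $B_{j,a,\sigma}$, with *color* $a\in\{1,\dots,m\}$ and *sign* $\sigma\in\{+,-\}$. We use the following notation:

- $y_j$ is the share of $A_j$, and $Y_j=y_j+y_{j+1}+\dots+y_{j+K/2-1}$.
- $z_j^\sigma$ is the total share of the $B$-schedules of group $j$ and sign $\sigma$. Also, $z_j=z_j^++z_j^-$ and $Z=\sum_jz_j$.
- $w_a$ is the total share of the $B$-schedules of color $a$.

Table 1 lists the flows, whose routes are disjoint. It specifies the schedules by giving each capacity as a function of the shares. A constant term is a rate that every schedule supplies. The number of links is $n=6K+m=121800N$.

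**TABLE 1. Flows and Link Capacities**

| Flow | First link | Second link |
|---|---|---|
| Data flow $j$ | $2\varepsilon+6y_j$ | $\varepsilon+z_j$ |
| Toggle $j$ | $2\varepsilon+2z_j^+$ | $\varepsilon+2z_j^-$ |
| Comparator $j$ | $\varepsilon+Y_j/K+\delta z_j$ | $\varepsilon+\theta/K+\delta z_{j+1}$ |
| Color flow $a$ | $\varepsilon+w_a$ | none |

The comparators decide whose turn it is. The color flows spread the $B$-share over many schedules. The toggles make sure that one sign of every group always has a large regret.

All these schedules are in the pool. If $\rho>1$, we add one schedule outside the pool, equal to $\rho B_{0,1,+}$. As in Section 4.1, the scheduler returns the most costly member of the pool. Initially, all the share is on $A_{-N+1},\dots,A_0$, and each of these has a share in $[0.99\theta,1.01\theta]$.

### 5.2 The Lower Bound

**Theorem 7: Linear loss on two-hop routes.** *Run Gallager's rule on this network, with canonical prices and any step sizes $0<\xi(k)\le\varepsilon$. However ties among schedules are broken, every step $k$ satisfies*
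$$\frac{F^*}{F(x(k))}\ \ge\ \frac{\rho N}{303}\ \ge\ \frac{\rho n}{4\cdot10^7}.$$

**Proof.** See Appendix B. □

We have not tried to optimize the constant. Combining Theorems 2–5 and 7 gives the following summary.

**Corollary 8: Worst-case ratios.** *Consider $\rho$-covered runs of Gallager's rule with bounded prices and vanishing nonsummable step sizes. Take the supremum of $F^*/\limsup_kF(x(k))$ over networks with $F^*>0$ and routes of at most $h$ hops, and over initial pools, initial shares, and schedulers of ratio $\rho$. This supremum is:*

1. *exactly $\rho$, if $h=1$ and the prices are canonical;*
2. *exactly $\rho h$, over the runs whose source rates converge;*
3. *$\Theta(\rho n)$ over all runs on networks with at most $n$ links, for every $h\ge2$.*

## 6 Conclusions

We have found the worst-case performance of the two-timescale algorithm with imperfect scheduling. The scheduler's ratio is the only loss for single-hop traffic. Multihop routes add a factor equal to the hop count when the rates converge, and a factor linear in the network size in general. These losses are present with exact and unique prices.

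Our results concern the instantaneous fast timescale assumed in [1]. An implementation that truncates the fast iteration is a different dynamical system, and we make no claim about it. The network of Section 5 uses specially chosen rate vectors and initial shares. Whether an unbounded loss on two-hop routes can occur under node exclusive interference is left open.

## Appendix A: Uniqueness of the Link Prices

Let $D$ be the finite set of all differences $c_e^{(i)}-c_{e'}^{(i)}$. Call $\alpha$ *generic* if $\ell\cdot\alpha\ne0$ for every $\ell\in D^Q$ that is not identically zero on the support of $\alpha$. Almost every point of every face of the simplex is generic. At a generic $\alpha$, two links have the same capacity only if every schedule in use gives them the same rate.

**Lemma 9.** *Under Gallager's rule, if $\alpha(k)$ is generic, then $\alpha(k+1)$ is generic for all but finitely many values of $\xi(k)$.*

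**Proof.** Let $i^*$ be the receiver, and let $X=\{i\ne i^*:\alpha_i(k)\le\xi r_i(k)\}$, where schedules outside the pool are also put in $X$. The range of $\xi$ splits into finitely many intervals on which $X$ is constant. On one such interval,
$$\alpha(k+1)=\alpha'+\xi v.$$
Here, $\alpha'$ is obtained from $\alpha(k)$ by moving the shares in $X$ to $i^*$. The vector $v$ is fixed and supported on $\operatorname{supp}\alpha'\cup\{i^*\}$.

Let $\ell\in D^Q$ be nonzero somewhere on the support of $\alpha(k+1)$. If $\ell\cdot v\ne0$, at most one value of $\xi$ makes $\ell\cdot\alpha(k+1)$ vanish.

Suppose that $\ell\cdot v=0$. Then $\ell$ is nonzero somewhere on $\operatorname{supp}\alpha'$, since otherwise $\ell\cdot v=\ell_{i^*}v_{i^*}\ne0$. Define $\ell'\in D^Q$ by replacing $\ell_i$ with $\ell_{i^*}$ for $i\in X$. Then $\ell'$ is nonzero somewhere on $\operatorname{supp}\alpha(k)$. Hence, $\ell\cdot\alpha(k+1)=\ell\cdot\alpha'=\ell'\cdot\alpha(k)\ne0$. □

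**Theorem 10: Unique prices in the examples.** *Use Gallager's rule with generic initial shares. Draw the step sizes independently from nonatomic distributions on $(0,\bar\xi]$, which may depend on $k$. Almost surely, the equilibrium price is unique at every step in each of the following cases:*

1. *Theorem 5, if the initial shares of $T_1,\dots,T_h$ are close enough to a common positive value and $\bar\xi$ is small enough;*
2. *Theorem 6, if $h\ge4$, the scheduler is called after every step, the initial shares are close enough to uniform, and $\bar\xi$ is small enough;*
3. *Theorem 7, if $\bar\xi\le\varepsilon$.*

**Proof.** Follow the run with canonical prices. By Lemma 9, all its share vectors are almost surely generic. In case 3, all capacities are positive, and no schedule gives the same rate to both hops of a flow. This proves that case.

In cases 1 and 2, let $\mu_e$ be the total share of the pool schedules that serve $e$ and no other link of the long route. Let $\zeta$ bound both the share moved in one step and the differences among the relevant initial shares.

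The receiver always serves the priced link of the long route and no other link of that route. Thus, the mean of the $\mu_e$ never decreases, and only a smallest $\mu_e$ can grow. By induction, $\max_e\mu_e$ exceeds the mean by at most $\zeta$. Every $\mu_e$ is therefore at least the initial mean minus $(h-1)\zeta$, which is positive for small $\zeta$. By genericity, the capacities on the long route are distinct. This proves case 1.

In case 2, it remains to show that the pendant capacities stay positive. Put $a=1/(2h+1)$ and $G=\sum_{l<k}\xi(l)g(l)$. Suppose that the single-link schedule of a pendant link is empty at step $k$. Then $G\ge a-\zeta$.

At least two line links do not touch this pendant link. One of them, say $e$, was priced at steps that contribute at most $G/2$ to the sum. At all other steps, the single-link schedule of $e$ had regret $g(l)$. It was the receiver at most once, because $N_e$ enters the pool after $e$ is first priced. Its share is therefore at most $a/2+3\zeta$, which is less than $\mu_e$ for small $\zeta$. Hence, $N_e$ has positive share, and it serves the pendant link. □

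## Appendix B: Proofs of the Main Theorems

**Proof of Theorem 2.** Let $\bar\pi_s=U_s'(\bar x_s)$, and fix $\eta>0$. Choose $k_0$ so that the following hold for all $k\ge k_0$:

- $\gamma(\lambda(k))\le\rho g(k)$;
- $x_s(k)$ and $U_s'(x_s(k))$ are within $\eta$ of their limits;
- $x_s(k)>0$ whenever $\bar x_s>0$.

Apply Lemma 1. The constants in $O(\eta)$ below do not depend on $\eta$. By (2) and (4),
$$\bar\pi\cdot x^*\le\pi(k_i)\cdot x^*+O(\eta)\le\rho\,\lambda(k_i)\cdot c^{(i)}+O(\eta).$$
Multiplying by $\beta_i$ and summing gives
$$\bar\pi\cdot x^*\le\rho\sum_e\sum_i\beta_i\lambda_e(k_i)c_e^{(i)}+O(\eta).\tag{6}$$

Fix a link $e$ whose inner sum is nonzero, and let $i$ be the last index with $\lambda_e(k_i)>0$. Put $\bar\lambda_e=\sup_{k\ge k_0}\lambda_e(k)$. Link $e$ is saturated at step $k_i$. By (4), the inner sum is therefore at most
$$\bar\lambda_eb_e^i\le\bar\lambda_e\sum_{s:e\in p_s}\bar x_s+O(\eta).$$
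If $e\in p_s$ and $\bar x_s>0$, then $\lambda_e(k)\le\pi_s(k)=U_s'(x_s(k))$ for $k\ge k_0$, so $\bar\lambda_e\le\bar\pi_s+\eta$. Substituting in (6) and letting $\eta\to0$, we obtain
$$\bar\pi\cdot x^*\le\rho\sum_s|p_s|\,\bar\pi_s\bar x_s\le\rho h\,\bar\pi\cdot\bar x.$$
By concavity, $F(x^*/(\rho h))\le F(\bar x)+\bar\pi\cdot(x^*/(\rho h)-\bar x)\le F(\bar x)$. The remaining inequality is (1). □

**Proof of Theorem 3.** We may assume $x^*\ne0$. The rates are bounded and each $U_s'$ is positive. Thus, $g(k)\ge\pi(k)\cdot x^*/\rho$ is bounded away from zero for large $k$. Let $\nu(k)=\lambda(k)\cdot c(k)/g(k)$. By (2), for large $k$,
$$F\big(\nu(k)x^*/\rho\big)\le F(x(k))+\nu(k)g(k)-\lambda(k)\cdot c(k)=F(x(k)).$$
It suffices to prove that $\nu:=\limsup_k\nu(k)\ge1/(2n)$.

Let $\hat c_e$ be the largest rate of link $e$ in the final pool, and ignore the links with $\hat c_e=0$. Once the pool is final, $\lambda_e(k)\hat c_e\le g(k)$. Define
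$$\Psi(b)=\sum_e\int_0^{b_e/\hat c_e}(1-nv)_+\,dv.$$
This function is concave, with $\Psi(0)=0$ and $\Psi\le1/2$.

Apply Lemma 1 with $k_0$ so large that the pool is final and $\nu(k)\le\nu+\eta$ for $k\ge k_0$. Put $b^0=0$, and write $\lambda$ and $g$ for their values at step $k_i$. Then
$$\begin{aligned}\Psi(b^i)-\Psi(b^{i-1})&\ge\beta_i\sum_e\frac{c_e^{(i)}}{\hat c_e}\Big(1-\frac{nb_e^i}{\hat c_e}\Big)_+\ \ge\ \beta_i\sum_e\frac{\lambda_ec_e^{(i)}}{g}\Big(1-\frac{nb_e^i}{\hat c_e}\Big)\\&\ge\beta_i\,\frac{\lambda\cdot c^{(i)}-n\lambda\cdot b^i}{g}\ \ge\ \beta_i\big(1-n\nu-O(\eta)\big).\end{aligned}$$
The last inequality uses (4). Summing over $i$ and letting $\eta\to0$ gives $1-n\nu\le1/2$. □

**Proof of Theorem 4.** If the capacity of a link increases by $d$, the rate of each of its flows increases by an amount in $[0,d]$. Hence, the canonical price is a Lipschitz function of the capacities on bounded sets. Apply (2) at step $k+1$, with $x'=x(k)$. For some constant $L$,
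$$F(x(k+1))-F(x(k))\ge\lambda(k+1)\cdot\big(c(k+1)-c(k)\big)\ge\sum_i\Delta_ir_i-L\sum_i\Delta_i^2.$$
By (3), $\Delta_i^2\le\xi\Delta_ir_i$. Also, $\Delta_i\ge\xi r_i\alpha_i$ once $\xi r_i\le1$. For large $k$, the increase is therefore at least $\frac12\xi(k)\sum_i\alpha_ir_i^2$.

It follows that $F(x(k))$ converges. Since $\sum_k\xi(k)=\infty$, the quantity $g(k)-\lambda(k)\cdot c(k)=\sum_i\alpha_ir_i$ tends to zero along a subsequence. Finally, (2) gives $F(x^*/\rho)\le F(x(k))+g(k)-\lambda(k)\cdot c(k)$ for large $k$. □

**Proof of Theorem 7.** Put $u=\theta/(3K)$, and call $t(k)=\sum_{l<k}\xi(l)$ the *time* of step $k$. The constants in $O(\varepsilon)$ depend only on $N$.

*Part 1: Costs.* Every priced link has its price in $[1-7\varepsilon,1]$. Call comparator $j$ *low* if its first link is priced, and *high* otherwise. By Table 1,
$$\text{comparator }j\text{ is low}\iff Y_j\le\theta+\frac{\theta}{100}(z_{j+1}-z_j).\tag{7}$$
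Call group $j$ *eligible* if comparator $j-1$ is high and comparator $j$ is low.

The constant terms in Table 1 add the same amount to all costs, and we discard them. Up to $O(\varepsilon)$, the cost of $A_j$ is then
$$6\cdot\mathbf 1[\text{first link of data flow }j\text{ is priced}]+\text{a number in }[0,\tfrac12].$$
The cost of $B_{j,a,\sigma}$, to the same accuracy, is
$$\begin{aligned}U_\varepsilon'(\varepsilon+w_a)&+\mathbf 1[\text{second link of data flow }j\text{ is priced}]+2\cdot\mathbf 1[\text{link }\sigma\text{ of toggle }j\text{ is priced}]\\&+\delta\cdot\mathbf 1[\text{comparator }j\text{ is low}]+\delta\cdot\mathbf 1[\text{comparator }j-1\text{ is high}].\end{aligned}$$
Here, link $+$ is the first link of the toggle, and link $-$ is the second. The first term is the only one that depends on $a$, even when the $O(\varepsilon)$ corrections are included.

Call a step an *$A$-step* if the first link of some data flow is priced, and a *$B$-step* otherwise. The cost formulas give four facts.

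- R1: At an $A$-step, the receiver is some $A_j$ with $6y_j+\varepsilon\le z_j$. Every $B$-schedule has regret at least $1$.
- R2: At a $B$-step, $z_j<6y_j+\varepsilon$ for all $j$. The receiver is a $B$-schedule whose color has the smallest $w_a$.
- R3: If some group is eligible, every $B$-schedule of an ineligible group has regret at least $\delta/2$.
- R4: All regrets are at most $7$, so one step moves a share of $O(\varepsilon)$. Every $B$-schedule whose toggle link is not priced has regret at least $1$. So does every $A_j$ with $z_j=0$.

*Part 2: Invariants.* Define an integer $f(k)$, called the *front*. Initially, $f(0)=0$. The front advances by one after each step whose receiver is a $B$-schedule of group $f+1$, and it is otherwise unchanged. We will prove the following at every step.

- I1: Only the groups $f-100N,\dots,f$ can have positive share.
- I2: $y_j\le2\theta$, $z_j\le7\theta$, and $w_a\le u$ for all $j$ and $a$.
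- I3: $y_{f-1},y_{f-2},y_{f-3}\ge\theta/2$.
- I4: $Z\le100\theta$.

They hold initially. We first derive two consequences.

*Eligible groups.* If I1 and I3 hold, then some group is eligible, and every eligible group lies in $\{f-2,\dots,f+1\}$.

To see this, represent the groups by the integers $f-K+2\le j\le f+1$. If $j\ge f-K/2+1$, then I1 gives $Y_j=\sum_{i=j}^fy_i$. By I3 and (7), such a comparator is high when $j\le f-3$, while comparator $f+1$ is low. Hence, one of $f-2,\dots,f+1$ is eligible, and no other group in this range is.

If $j\le f-K/2$, then groups $j-1$, $j$, and $j+1$ are empty. The $z$-terms in (7) vanish for comparators $j-1$ and $j$, and $Y_j\ge Y_{j-1}$. If comparator $j-1$ is high, so is comparator $j$. Thus, group $j$ is not eligible.

*Lifetime.* Consider a period during which I2 holds, some group is eligible at every step, and group $j$ never is. If $z_j$ is zero, it stays zero, by R3. In general, $z_j=0$ once time $3u$ has elapsed, and the whole group is empty once time $3\theta$ has elapsed.

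Indeed, by R3, no $B$-share of group $j$ increases. Let $V$ be the sum, over the two signs, of the largest share of a $B$-schedule of that sign in group $j$. Initially, $V\le2u$. By R4, each step either lowers $V$ by at least $\xi(k)$, or finds all the shares of the unpriced sign below $\xi(k)\le\varepsilon$. The second event must occur within time $2u$.

At that step, the unpriced sign has total share at most $m\varepsilon$. The priced toggle link has no more capacity than the other link, so $z_j=O(\varepsilon)$. By R3, this remainder vanishes in a further time $O(\varepsilon)$. This proves the bound $3u$. Afterward, $A_j$ has regret at least $1$ and share at most $2\theta$, which proves the bound $3\theta$.

*Part 3: Induction.* Assume I1–I4 at all steps before $k$. By R3, every $B$-receiver at those steps belongs to an eligible group. We prove the invariants at step $k$.

*Proof of I2.* If $z_j$ grows at step $k-1$, that step is a $B$-step and group $j$ is eligible. By (7), $y_j\le Y_j\le1.01\theta$. By R2, the new value of $z_j$ is at most $6.06\theta+O(\varepsilon)\le7\theta$.

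If $y_j$ grows, R1 bounds its new value by $7\theta/6+O(\varepsilon)\le2\theta$. If $w_a$ grows, R2 and I4 bound its new value by $100\theta/m+O(\varepsilon)=\theta/(4K)+O(\varepsilon)\le u$.

*Speed of the front.* When the front leaves group $i$, comparator $i$ is high, so $y_i=Y_i>0.99\theta$. Since regrets are at most $7$,
$$y_i\ge\theta/2\quad\text{for time }\theta/15\text{ after the front leaves }i.\tag{8}$$
The same holds from time zero for $i=-1,-2,-3$. The shares sum to $1$, so (8) implies that
$$\text{the front advances at most }2N\text{ times in any time interval of length }\theta/15.\tag{9}$$

*Proof of I1.* By R1 and the location of the eligible groups, no new share appears ahead of $f(k)$. We need only consider an advance at step $k-1$, and show that group $i=f(k)-100N-1$ is empty.

If $i\le-N$, this group started empty and has never been eligible, so it is still empty. Otherwise, consider the first step at which $f\ge i+3$. Since then, group $i$ has been ineligible, and the front has advanced at least $99N$ times. By (9), an interval of length $3\theta$ contains at most $90N$ advances. More than $3\theta$ time has therefore elapsed, and the lifetime bound applies.

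*Proof of I3.* We claim that, up to step $k$, the front is never constant for time $\theta/50$. Suppose that it is. During this period, group $f+1$ stays empty, and all groups outside $\{f-2,\dots,f+1\}$ are ineligible. After time $3u$, the latter groups have no $B$-share.

For a further time of at least $\theta/100$, their $A$-schedules have regret at least $1$. Each has share at most $2\theta$, so each loses at least the fraction $1/200$ of its share. At the end of the period, these groups hold at most $199/200$ in total. By I2, groups $f-2,f-1,f$ hold at most $27\theta<1/200$. The shares then sum to less than $1$, a contradiction.

Thus, for each of the groups $f-1,f-2,f-3$, the period in (8) began at most $3(\theta/50+\varepsilon)<\theta/15$ time ago. This proves I3.

*Proof of I4.* Suppose that $Z(k)>100\theta$. Then $Z$ increased at step $k-1$, which is therefore a $B$-step. Let $l$ be the last step with $t(l)\le t(k)-3u$, or $l=0$ if there is none. Then $t(k)-t(l)\le4u$. Put
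$$H=\{f(l)-2,\dots,f(k)\}.$$
By (9), $f(k)-f(l)\le2N$. Hence, the groups outside $H$ that are occupied at step $l$ remain ineligible through step $k-1$, and the other groups outside $H$ receive nothing. By the lifetime bound, all the $B$-share at step $k$ lies in $H$. If $t(k)<3u$, the same follows from $Z(0)=0$.

At step $l$, only three groups of $H$ can be occupied, so $\sum_{j\in H}y_j(l)\le6\theta$. Between steps $l$ and $k$, the $A$-schedules outside $H$ lose at most $7K\cdot4u=28\theta/3$. The total $A$-share is $1-Z$, and it is smaller at step $k$ than at step $l$. Therefore,
$$\sum_{j\in H}y_j(k)\le6\theta+\frac{28\theta}{3}=\frac{46\theta}{3}.$$
By R2 at step $k-1$, we have $z_j(k)\le6y_j(k)+O(\varepsilon)$. This gives $Z(k)\le92\theta+O(\varepsilon)<100\theta$, a contradiction. The induction is complete.

*Part 4: Utility.* By Table 1, the data flows, the toggles, and the color flows each have total rate at most $Z+O(\varepsilon)$. The comparators have total rate at most $\theta+\delta Z+O(\varepsilon)$. Since $U_\varepsilon(x)\le x$, invariant I4 gives
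$$F(x(k))\le(3+\delta)Z+\theta+O(\varepsilon)\le302\theta.$$
The schedule $\rho B_{0,1,+}$ gives one color flow a rate of at least $\rho$. Hence, $F^*\ge U_\varepsilon(\rho)\ge\rho(1-\varepsilon\rho/2)$. For small $\varepsilon$, the ratio is at least $\rho N/303$. The last inequality of the theorem follows from $n=121800N$. □
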